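\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPTI}{\mathrm{OPT}(I)}
\newcommand{\ALGI}{\mathrm{ALG}(I)}

\title{Extra Capacity Replaces Foresight at a Doubly Exponential Rate\\
in Advance Reservations with Poisson Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Customers arrive according to known non-homogeneous Poisson processes, and each must at once
be booked on one resource or turned away. The capacity that a customer needs depends on the
customer and on the resource, and the goal is to maximize the capacity booked. We ask how much
extra capacity an online algorithm needs to match an offline algorithm that sees all arrivals
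in advance. Suppose that no request exceeds a fraction $1/d$ of a resource, where $d\ge1$ is an
integer, and that the online algorithm has $k\ge5$ times the offline capacities. We prove that
the worst-case relative loss of the best online algorithm is $2^{-d\cdot2^{\Theta(k)}}$. In
particular, for unrestricted requests, a capacity factor of $\Theta(\log\log(1/\epsilon))$ is
necessary and sufficient for a competitive ratio of $1-\epsilon$, whatever the numbers of
resources and customer types. The guarantee extends to arbitrary nonnegative rewards and holds
for each customer type separately. Static random routing can lose $e^{-O(dk\log k)}$, and so can
every algorithm when it is measured against the fluid linear program. Our constants are large,
and our algorithm takes the offline assignment probabilities as input.

\medskip\noindent\textit{Key words:} online algorithms; resource augmentation; prophet
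inequalities; appointment scheduling.
\end{abstract}

\section{Introduction}
We consider the advance-reservation model of \citet{stw}. A system owns finitely many resources,
and customers of many types arrive at known, time-varying Poisson rates. A customer's type
determines which resources can serve the customer and how much of each would be used. Bookings
are immediate and final, a request cannot be cut short, and the system earns the capacity that
it books.

\citet{stw} show that an online algorithm may be unable to earn more than half of what could be
earned with foresight. A manager cannot buy foresight, but can often buy capacity.
\begin{description}
\item[Appointments.] A clinic can lengthen its sessions or run more of them in parallel.
\item[Freight.] A carrier can put more containers on each departure.
\end{description}
This raises the question of this paper: \emph{at what rate does capacity substitute for
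foresight?} We multiply the online algorithm's capacities by $k$, leave the offline capacities
unchanged, and measure the fraction of the offline reward that is still lost. As in \citet{stw},
a parameter $d$ records that no request exceeds a fraction $1/d$ of a resource. The case $d=1$
is unrestricted.

The standard approach is to offer each customer to one randomly chosen resource. Its loss is a
Poisson tail, which can be as large as $e^{-O(dk\log k)}$. The same tail limits every algorithm
if the benchmark is the fluid linear program (LP). Against the offline optimum itself, however,
we show that the answer is
\[ 2^{-d\cdot 2^{\Theta(k)}}\qquad(k\ge5). \]
Thus the capacity factor needed for a competitive ratio of $1-\epsilon$ is
$\Theta(\log(2+d^{-1}\log(1/\epsilon)))$. For $d=1$ this is $\Theta(\log\log(1/\epsilon))$,
whereas static routing needs $\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))$. The bound does not
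depend on the number of resources, the preferences of the customers, or the shape of the arrival
rates. It also holds when rewards are unrelated to sizes. For every customer and every reward
level, our algorithm reaches that level with at least $1-\epsilon$ times the offline probability.

The gain comes from rerouting. \citet{stw} let a customer who is refused by one resource try the
others. They find that this step helps greatly on hospital data, but their guarantee draws no
benefit from it. Our result shows that a suitable form of it reduces the required capacity
exponentially. We do not assume that customers are flexible. The reason is a dichotomy. If the
offline algorithm sometimes sends a customer outside a congested set of resources, then we can
do the same on the rare occasions when we need to. If it almost never does so, then such
customers almost never overload that set.

Our result identifies a rate. Its constants are far too large for direct use, and it does not
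improve the known ratios at $k=1$. We also do not address the cost of computing the offline
assignment probabilities, which the algorithm uses.

\section{Literature Review}

\subsection{Advance reservations and stochastic knapsack problems}
With equal capacities, \citet{stw} obtain a competitive ratio of $0.321$ in general and
$1-1/\sqrt{2\pi d}+O(1/d)$ for small requests. \citet{jmz} raise the first figure to $0.3557$,
and obtain $1/(3+e^{-2})$ for arbitrary rewards. \citet{ahl} treat small requests with arbitrary
rewards. All of these guarantees are relative to the fluid LP. By Proposition~\ref{prop:static},
that benchmark cannot yield the rate proved here.

\subsection{Resource augmentation}
Comparing an online algorithm with a less well equipped offline one is a classical idea; see
\citet{kp}. \citet{efn} let a gambler accept more items than the prophet, but count only the
best of them. \citet{brustle} give a single-choice gambler repeated copies of the demand, and
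show that $\Theta(\log\log(1/\epsilon))$ copies are needed for a ratio of $1-\epsilon$. Their
rate has the same form as ours, but they augment demand and have a single resource.

\subsection{Balanced allocations}
Doubly exponential tails are familiar from the power of two choices \citep{abku}. The closest
work to ours is that of \citet{bpss}. There, unit jobs are drawn i.i.d.\ from the edges of a known
graph, and each is placed on one of its two endpoints. They obtain a maximum load within a factor
$O(\log\log m)$ of the offline optimum on any graph with $m$ vertices. In our setting a customer
has any number of options with different sizes and rewards, arrivals are non-stationary, and the
capacity may not grow with $m$. Table~\ref{tab:lit} compares the settings.

\begin{table}[h]
\centering\small
\caption{Doubly logarithmic bounds under known distributions.}\label{tab:lit}
\begin{tabular}{|l|l|l|l|}\hline
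Reference & Setting & Quantity scaled & Factor\\\hline\hline
\citet{brustle} & one item, ratio $1-\epsilon$ & demand & $\Theta(\log\log\frac1\epsilon)$\\\hline
\citet{bpss} & i.i.d.\ unit jobs, two options & maximum load & $\Theta(\log\log m)$\\\hline
This paper ($d=1$) & Poisson, any sizes, ratio $1-\epsilon$ & capacity &
$\Theta(\log\log\frac1\epsilon)$\\\hline
\end{tabular}
\end{table}

\subsection{Related techniques}
Routing by the statistics of the offline optimum goes back to \citet{mos}. \citet{hs} and
\citet{hsy} use the fact that, under Poisson arrivals, these statistics satisfy more constraints
than the fluid LP imposes. Our Lemma~\ref{lem:key} is a constraint of this kind. Exponential
prices for unrelated machines are due to \citet{aafpw}. Making a random assignment and then
repairing small components is the method of \citet{beck}, which \citet{llmv} and \citet{lx}
apply to the online rounding of fractional schedules. In our problem, an adequate fractional
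schedule is not given.

\medskip
Section~\ref{sec:model} states the model and the main theorem. Section~\ref{sec:hard} proves the
impossibility results. Section~\ref{sec:offline} derives the constraint on offline algorithms.
Section~\ref{sec:basic} analyzes a basic algorithm, and Section~\ref{sec:improve} presents the
algorithm that attains the doubly exponential rate.

\section{Model and Performance Metric}\label{sec:model}
There are $m$ resources with capacities $c_j>0$, and $n$ customer types. Type $i$ arrives over
$[0,T]$ as a Poisson process with known rate $\lambda_i(t)$ and finite mean $\Lambda_i$,
independently of the other types. Assigning a type-$i$ customer to resource $j$ uses
$u_{ij}\in[0,c_j/d]$ units of capacity and earns $r_{ij}\ge0$, where $d\ge1$ is an integer. Some
pairs may be forbidden. The model of \citet{stw} is the case $r_{ij}=u_{ij}$.

For a sample path $I$, let $\OPTI$ be the largest reward attainable with capacities $c_j$. Let
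$\ALGI$ be the reward of an online algorithm with capacities $kc_j$, where $k\ge1$. Its
competitive ratio is $\bE[\ALGI]/\bE[\OPTI]$, and its \emph{loss} is one minus this ratio. Let
$\delta(k,d)$ be the supremum, over all instances, of the least loss attainable online.

\begin{theorem}\label{thm:main}
For every integer $d\ge1$ and every $k\ge5$,
\[ 2^{-54\,d\,9^{k}}\ \le\ \delta(k,d)\ \le\ 2^{-d\,2^{k/10^6}}. \]
Both bounds hold whether rewards are arbitrary or are restricted to $r_{ij}=u_{ij}$.
\end{theorem}

We identify a customer with a point $e=(i,t)$, and write $\lambda$ for the intensity measure of
these points. The \emph{size} of $e$ on $j$ is $s_{ej}=u_{ij}/c_j\le1/d$, and $r_{ej}=r_{ij}$. A
\emph{load} is a sum of sizes. Rejection is treated as an option $0$ with $s_{e0}=r_{e0}=0$.

We use two standard facts about Poisson processes \citep{lp}. For $\phi\ge0$, the Mecke formula
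states that $\bE\sum_{e\in I}\phi(e,I)=\int\bE[\phi(e,I\cup\{e\})]\,\lambda(de)$. For a
deterministic $f\ge0$, we have $\bE\exp(\sum_{e\in I}f(e))=\exp\int(\exp f-1)\,d\lambda$. The
second fact and Markov's inequality show that a Poisson sum $W$ with terms in $[0,s]$ and mean at
most $\mu$ satisfies
\begin{equation}\label{eq:chernoff}
P(W\ge z)\le\exp\big((2\mu-z)/s\big).
\end{equation}

\section{Upper Bounds on the Competitive Ratio}\label{sec:hard}
We first bound every online algorithm. In the instance below, each customer type is much rarer,
and much more costly to divert, than the one before it.

\begin{proposition}\label{prop:hard}
For all $d\ge1$ and $k\ge1$, there is an instance with two resources and $r_{ij}=u_{ij}$ on which
every online algorithm has loss at least $2^{-54\,d\,9^k}$.
\end{proposition}
\begin{proof}
Let $b=\lceil d/2\rceil$ and $n=\lfloor2k\rfloor+1$, so that $nb>kd$. Put $x_i=2^{-3^{i+2}}$.
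Type $i$ arrives only during $(i-1,i]$, with $\Lambda_i=bx_i$. Let $E_i$ be the event that each of
the types $1,\dots,i$ has exactly $b$ arrivals. Since $b^b\ge b!$ and
$\prod_{l\le i}x_l=2^{27/2}x_i^{3/2}$,
\[ P(E_i)\ge\prod_{l\le i}\big(x_le^{-x_l}\big)^b\ge x_i^{3b/2}\ge x_i^{3(d+1)/4}. \]
Put $\pi_i=P(E_n)/P(E_i)\le1$. Let $c_1=d$, $u_{i1}=1$ and $u_{i2}=1-\pi_i$, and let $c_2\ge d$ be
large. Define the \emph{cost} of an algorithm as the number of arrivals minus its reward. A
type-$i$ customer who is not assigned to resource 1 costs at least $\pi_i$.

On $E_n$, an online algorithm must deny resource 1 to some customer. Let $p_i$ be the probability,
given $E_n$, that the first such customer has type $i$. The algorithm is online, so $p_i$ is also
the probability of this event given $E_i$. The expected cost is therefore at least
$\sum_i\pi_iP(E_i)p_i=P(E_n)$.

An offline algorithm can give resource 1 to the last $d$ customers and send the rest to resource
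2. The types $i,\dots,n$ have total mean at most $(d+1)x_i$. Hence the expected number of
type-$i$ customers sent to resource 2 is at most
\[ bx_i\frac{((d+1)x_i)^d}{d!}\le(8x_i)^{d+1}\le\big(8x_i^{1/4}\big)^{d+1}P(E_i)
\le64\,x_i^{1/2}P(E_i). \]
If all of them fit, the expected cost is at most $64P(E_n)\sum_ix_i^{1/2}\le P(E_n)/2$. Choose
$c_2$ so large that those who do not fit add at most $P(E_n)/4$. Since
$\bE[\OPTI]\le\sum_i\Lambda_i\le d/4$, the loss is at least
$P(E_n)/d\ge x_n^{2d}\ge2^{-54\,d\,9^k}$.
\end{proof}

Next we show that the usual tools are limited to a much slower rate. An algorithm uses
\emph{static routing} if it offers each customer to at most one resource, drawn independently
from a distribution that depends only on the customer's type and arrival time. The algorithms
$LS$ and $MLS$ of \citet{stw} are examples. The fluid LP has the value
\[ V^{LP}=\max\Big\{\sum_{i,j}r_{ij}x_{ij}:\ \sum_iu_{ij}x_{ij}\le c_j\ \forall j,\quad
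\sum_jx_{ij}\le\Lambda_i\ \forall i,\quad x\ge0\Big\}. \]

\begin{proposition}\label{prop:static}
Let $\xi=e^{-2d}(k+1)^{-(k+1)d}$. There is an instance on which static routing always has loss at
least $\xi$. There is also an instance on which no algorithm with capacities $kc_j$ earns more
than $(1-\xi)V^{LP}$ in expectation.
\end{proposition}
\begin{proof}
Take $c_j=d$ for all $j$, and one type with $u_{1j}=r_{1j}=1$ and $\Lambda_1=md$. Let
$q=\lfloor kd\rfloor+1\le(k+1)d$. The function $\phi(\mu)=\bE[\min(\mathrm{Poisson}(\mu),q-1)]$ is
increasing and concave, and
\[ 1-\phi(d)/d\ \ge\ P(\mathrm{Poisson}(d)=q)/d\ \ge\ e^{-d}(d/q)^q/d\ >\ \xi. \]
Static routing earns at most $m\phi(d)$, while $\bE[\OPTI]/(md)\to1$ as $m\to\infty$. This proves
the first claim. For $m=1$, every algorithm earns at most $\phi(d)$, and $V^{LP}=d$.
\end{proof}

\section{A Constraint on the Optimal Offline Algorithm}\label{sec:offline}
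Fix an optimal offline algorithm $OPT$. Let $y_{ej}$ be the probability that it gives $e$ the
option $j\in\{0\}\cup[m]$ on the sample path $I\cup\{e\}$. For a set $O$ of options, write
$y_e(O)=\sum_{j\in O}y_{ej}$. The Mecke formula gives
\begin{equation}\label{eq:fluid}
\int\sum_jy_{ej}r_{ej}\,\lambda(de)=\bE[\OPTI],\qquad
\int y_{ej}s_{ej}\,\lambda(de)\le1\quad\forall j\in[m].
\end{equation}
Our algorithms assign $e$ to $j$ only if $y_{ej}>0$, so they never use a forbidden pair.

The next lemma has no counterpart in the fluid LP. Put prices on the resources, and consider
customers whom $OPT$ almost never places cheaply. The lemma says that their total demand has a
very light tail.

\begin{lemma}\label{lem:key}
Let $0<\eta\le1/4$, and define $\theta\ge0$ by $\exp(3\theta)=1/(4\eta)$. Let
$\beta\in\mathbb R_+^m$ satisfy $\sum_j\beta_j\le1$. Let $f\ge0$ be a deterministic function such
that
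\[ y_e\big(\{j\in[m]:\beta_js_{ej}\ge f(e)\}\big)\ge1-\eta\qquad\text{whenever }f(e)>0. \]
Then $\int(\exp(\theta f)-1)\,d\lambda\le\ln(1/(2\eta))$.
\end{lemma}
\begin{proof}
The hypothesis implies $f\le1$. Let $F=\sum_{e\in I}f(e)$. Let $F'$ be the part of this sum due to
customers whom $OPT$ does not assign to a resource $j$ with $\beta_js_{ej}\ge f(e)$. The capacity
constraints give $F\le1+F'$, and the Mecke formula gives $\bE[F']\le\eta\bE[F]$. Hence
$\bE[F]\le2$ and
\[ P(F\ge2)\le P(F'\ge1)\le2\eta. \]
Cut the horizon whenever the sum of $f$ since the previous cut reaches 2. Each piece has sum less
than 3, so $F\ge3l$ requires at least $l$ cuts. By the strong Markov property,
$P(F\ge3l)\le(2\eta)^l$. Therefore
\[ \exp\int(\exp(\theta f)-1)\,d\lambda=\bE[\exp(\theta F)]
\le\sum_{l\ge0}\exp(3\theta(l+1))(2\eta)^l=\frac1{2\eta}.\qedhere \]
\end{proof}

\section{Basic Online Algorithm}\label{sec:basic}
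The basic algorithm offers $e$ the option $j$ with probability $y_{ej}$, and accepts the customer
if there is room. We need it only for bounded $k$.

\begin{proposition}\label{prop:basic}
The basic algorithm has loss at most $e^{-(k-3)d}$.
\end{proposition}
\begin{proof}
A customer is refused by $j$ only if the load offered to $j$ earlier exceeds $k-1/d$. By
\eqref{eq:fluid}, that load is a Poisson sum with mean at most 1 and terms at most $1/d$. By
\eqref{eq:chernoff}, the probability of a refusal is at most $\exp(2d-kd+1)$. Now apply the
identity in \eqref{eq:fluid}.
\end{proof}

\section{Improving the Bound}\label{sec:improve}
The improved algorithm rests on three ideas.
\begin{itemize}
\item \emph{Clusters.} Static routing handles almost all customers. A resource that receives too
many becomes hot, and passes customers to other resources. Resources joined in this way form
clusters, which are small because hot resources are rare.
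\item \emph{Classes.} Each resource has a class that records how unusual its situation is. Class
$h$ is reached with probability at most $N_h^{-3}$, where $N_{h+1}=N_h^2$. We can therefore afford
to let the customers of such a resource use an option $N_h$ times as often as $OPT$ does.
\item \emph{Blocks.} Customers who cannot escape even then are balanced by exponential prices. By
Lemma~\ref{lem:key}, it is very unlikely that they bring much load. If they do, this event is rare
enough to justify a higher class.
\end{itemize}

\subsection{The algorithm}
Fix an integer $K\ge10$, and set
\[ L=2^K,\qquad\Gamma=dL^2,\qquad N_h=L^{10d\cdot2^h}\ \ (h\ge0),\qquad\gamma=1/22000. \]
Note that $\Gamma\le L^{2d}$. For $p\in(0,1)$, let $y_e^{p}$ be the vector obtained from $y_e$ by
deleting mass $p$, starting with the options of lowest reward.

A customer makes one or two \emph{probes}, each at a randomly drawn option. A probe of $e$ at $j$
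is \emph{heavy} with probability $a_{ej}=\min(1,\Gamma s_{ej})$, by a fresh coin, and is
\emph{light} otherwise. A probe at option $0$ is always light.

\paragraph{Resources.} Each resource $j$ has four compartments, called \emph{light},
\emph{buffer}, \emph{pool} and \emph{link}. Its \emph{price} is $\beta_j=\exp(\gamma\ell_j)$, where
$\ell_j$ is its pool load. It becomes \emph{hot} when its buffer load reaches $60K$. Its
\emph{class} $\kappa_j$ is an integer that starts at $-d$ and never decreases. When $j$ becomes
hot, its class becomes $\max(\kappa_j,1)$.

\paragraph{Clusters.} The resources are partitioned into clusters, which start as singletons and
can merge. A cluster is \emph{open} if it has fewer than $L$ hot resources, and \emph{closed}
otherwise. A cluster with $H\ge1$ hot resources has \emph{rank} $\lfloor\log_2H\rfloor$. For
$1\le h\le K-1$, the \emph{$h$-window} of a cluster is the set of its resources with class $h-1$,
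$h$ or $h+1$.

\paragraph{Blocks.} An open cluster with a hot resource runs one \emph{block} of class $h$ for each
$1\le h\le K-1$. A block $b$ keeps two nondecreasing numbers.
\begin{itemize}
\item $F_b$ is the sum of the payments made to $b$ in Step 3 below.
\item $B_b$ is the sum of the prices of all resources that have been in the $h$-window during
$b$. A resource that has left the window is counted at the price it had when it left.
\end{itemize}
Both numbers are frozen when the block ends. A cluster starts its blocks when it gets its first
hot resource, replaces them all when its rank rises, and ends them when it closes. When one
cluster absorbs another, the blocks of the absorbed cluster end. Within one arrival, new blocks
start after all other updates.

\medskip\noindent\textbf{Clustered Sharing ($CS$) Algorithm.} Process each arriving customer $e$ as
follows, and stop after the step in which $e$ is assigned, rejected or dropped.
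\begin{enumerate}
\item (Routing step) Draw a first probe $v$ from the distribution $2y_e^{1/2}$. If it is light, go
to Step 5 with $j=v$.

\item (Admission step) If $v$ is not hot, assign $e$ to the buffer of $v$. If $v$ is hot, drop $e$
in any of three cases: the cluster of $v$ is closed; $\kappa_v\ge K$; or $v$ has already received
$16\Gamma$ heavy first probes since it became hot. Otherwise let $h=\kappa_v$, let $G$ be the
$h$-window of the cluster of $v$, and let $\bar y=y_e^{1/N_h}$.

\item (Pooling step) If $\bar y$ has mass at most $1/N_h$ outside $G$, call $e$ \emph{confined} and
do the following. Among the resources $j\in G$ with $\bar y_j>0$, choose one that minimizes
$\beta_js_{ej}$. The customer pays this minimum, $f(e)$, to the running class-$h$ block $b$, and is
assigned to the pool of $j$. If now $F_b>96B_b$, the block \emph{fills}. In that case the block
ends, each resource that was in the window throughout $b$ gains one class, and a new class-$h$
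block starts.

\item (Linking step) If $e$ is not confined, draw a second probe $w\notin G$ with probability
proportional to $\bar y_w$. If it is light, go to Step 5 with $j=w$. If it is heavy, call it a
\emph{link} from $v$ to $w$.
\begin{itemize}
\item If $v$ and $w$ are in the same cluster, their classes differ by at least 2. The one with the
lower class gains one class and takes $e$ in its link compartment.
\item Otherwise the cluster with more hot resources absorbs the other, with ties won by the cluster
of $v$. The endpoint in the absorbed cluster takes $e$ in its link compartment.
\end{itemize}

\item (Light step) If $j=0$, reject $e$. Otherwise assign $e$ to the light compartment of $j$ if its
load is below 70, and drop $e$ if not.
\end{enumerate}

No class ever exceeds $K+1$. Given the state and the first probe, the second probe is at $w$ with
probability at most $N_hy_{ew}$.

\begin{theorem}\label{thm:cs}
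Let $K\ge10$ and $\epsilon=2^{-d\,2^{K-1}}$. The algorithm $CS$ never uses more than $10^5Kc_j$
units of any resource $j$. For every customer $e$ and every $x>0$,
\[ P(CS\text{ earns at least $x$ from $e$}\mid e\text{ arrives})\ \ge\
(1-\epsilon)\,y_e(\{j:r_{ej}\ge x\}). \]
In particular, its loss is at most $\epsilon$.
\end{theorem}

\subsection{The capacity used}
Only hot resources send links, and each sends at most $16\Gamma$. A cluster is connected by its
links, so an open cluster has at most $16\Gamma L$ resources. A resource can reach a nonnegative
class only by becoming hot or by gaining $d$ classes through links. Hence an open cluster has at
most
\[ R:=17L^3\ \ge\ L+16\Gamma L/d \]
resources of nonnegative class. Only these resources have ever been in a window.

\begin{lemma}\label{lem:load}
On every sample path, every price is at most $L^6$, and every resource has total load at most
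$10^5K$.
\end{lemma}
\begin{proof}
Say that $j$ is in \emph{stage} $(g,\rho)$ while it has class $g$ and its cluster has rank $\rho$.
If a cluster that has a rank is absorbed, its resources move to a higher rank. So within a stage,
a block of the cluster of $j$ is replaced only when it fills. Let $|h-g|\le1$. If a class-$h$ block
starts within the stage and fills, then $j$ gains a class and the stage ends. Therefore at most
two class-$h$ blocks of the cluster of $j$ overlap the stage.

Give a block of class $h$, run at rank $\rho$, the weight $\omega_b=2^{-h-\rho}\ge L^{-2}$. The
blocks that have $j$ in their window during stage $(g,\rho)$ or later have total weight at most
\begin{equation}\label{eq:weights}
\sum_{g'\ge g}\ \sum_{\rho'\ge\rho}2\,\big(2+1+\tfrac12\big)\,2^{-g'-\rho'}=28\cdot2^{-g-\rho}.
\end{equation}

Consider a cluster just after a pooling step. Let $S=\sum_b\omega_bF_b$, where $b$ ranges over all
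blocks run so far by this cluster and by the clusters that merged to form it. A single payment is
at most $B_b$, so $F_b\le97B_b$ for every block.

Each $B_b$ is a sum of initial prices, equal to 1, and of price increments. By \eqref{eq:weights}
with $g=\rho=0$, the initial price of a resource enters $\sum_b\omega_bB_b$ with coefficient at
most 28. Now take a customer $e$ who paid $f(e)$ to a block $b'$ of class $h$ and was assigned to
$j$. This raised $\beta_j$ by $\beta_j(\exp(\gamma s_{ej})-1)\le2\gamma f(e)$. The increment is
counted only by blocks that have $j$ in their window at that moment or later. At that moment
$\kappa_j\ge h-1$, so by \eqref{eq:weights} its coefficient is at most $56\,\omega_{b'}$. Thus
\[ S\le97\sum_b\omega_bB_b\le97\,(28R+112\gamma S). \]
Since $97\cdot112\gamma\le1/2$, we get $S\le5432R$. Every price in the cluster is then at most
$1+2\gamma L^2S\le1+RL^2/2\le L^6$. Prices change only in pooling steps, so this bound always holds.
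Every pool load is therefore at most $(6\ln2)K/\gamma\le92000K$.

The light load is at most 71, and the buffer load is at most $60K+1$. A link compartment takes at
most $d+K$ customers through gains of class. When it takes a customer through a merge, the number
of hot resources in its cluster goes from some $H<L$ to at least $\max(1,2H)$. This happens at most
$K+1$ times. The link load is thus at most $(d+2K+1)/d\le2K+2$. The four bounds sum to less than
$10^5K$.
\end{proof}

\subsection{Large clusters and high classes are rare}
Clusters, classes, prices and blocks depend only on the customers whose first probe is heavy. Those
with first probe $v$ form a Poisson process with intensity $\alpha_{ev}\lambda(de)$, where
\[ \alpha_{ev}\le2y_{ev}a_{ev},\qquad\sum_v\alpha_{ev}\le1. \]
These processes are independent across $v$. We attach to each point the random numbers that it
would use in Step 4. Define
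$\nu_j(t)=\sum_i\lambda_i(t)\,y_{(i,t)j}\,a_{(i,t)j}$. By \eqref{eq:fluid},
\begin{equation}\label{eq:nu}
\int_0^T\nu_j(t)\,dt\le\Gamma.
\end{equation}

Let $\tau_v$ be the time at which $v$ becomes hot, with $\tau_v=\infty$ if it never does. It is a
stopping time of the process of $v$ alone. That process has expected load at most 2, so
\eqref{eq:chernoff} gives
\begin{equation}\label{eq:hot}
P(\tau_v<\infty)\le\exp(d(4-60K))\le N_1^{-4}.
\end{equation}
By the strong Markov property, we may generate the \emph{data of $v$} as the time $\tau_v$ together
with an independent Poisson process $\Pi_v$ of intensity $\alpha_{ev}\lambda(de)$. Only the points of
$\Pi_v$ after $\tau_v$ are used.

For $V\subseteq[m]$, let \emph{system $V$} be the process obtained by setting $\tau_v=\infty$ for all
$v\notin V$. The real process is system $[m]$. In any system, let $C_j(t)$ be the cluster of $j$ at
time $t$, and put
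\[ X_j(t)=2^{\,d\min(L,\ |\{v\in C_j(t)\,:\,\tau_v<\infty\}|)}. \]
Both $X_j(t)$ and $\kappa_j(t)$ are nondecreasing in $t$. We will prove by induction on $|V|$ that,
for every $j\in[m]$ and $g\ge1$,
\begin{equation}\label{eq:claim}
\bE[X_j(T)-1]\le N_0^{-1},\qquad\bE\big[X_j(T)\one\{\kappa_j(T)\ge g\}\big]\le N_g^{-3}.
\end{equation}

Fix $V$ and $j$. Let $\mathcal G_t$ be generated by the set $C_j(t)$ and, for each $v\in C_j(t)$, by
$\tau_v$ and the points of $\Pi_v$ up to time $t$. No link has crossed the boundary of $C_j(t)$ by time
$t$. These data therefore determine the whole history of its resources, and $(\mathcal G_t)$ is a
filtration. Let $\sigma_0$ be the first time at which $X_j>1$.

\begin{lemma}\label{lem:growth}
Suppose that \eqref{eq:claim} holds in system $V'$ for every proper subset $V'$ of $V$. Then in system
$V$ there is a continuous, nondecreasing, adapted process $D$ with $0\le D\le\ln2$ such that
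$U=X_j\exp(-D)$ is a $(\mathcal G_t)$-supermartingale from time $\sigma_0$ on. Consequently, for every
stopping time $\sigma\ge\sigma_0$,
\begin{equation}\label{eq:growth}
\bE[X_j(T)\one\{\sigma\le T\}]\le2\,\bE[X_j(\sigma)\one\{\sigma\le T\}].
\end{equation}
\end{lemma}
\begin{proof}
Fix $t$ and a set $S\ni j$. Until the first link between $S$ and its complement, system $V$ agrees with
system $V\cap S$ on $S$, and with system $V\setminus S$ outside $S$. So the event $C_j(t)=S$ is the
intersection of two events:
\begin{itemize}
\item in system $V\cap S$, the cluster of $j$ at time $t$ is $S$;
\item in system $V\setminus S$, no link enters $S$ by time $t$. Call this event $A$.
\end{itemize}
The first depends only on the data of $S$, and the second only on the remaining data. Given
$\mathcal G_t$ with $C_j(t)=S$, the state outside $S$ is thus that of system $V\setminus S$ conditioned
on $A$.

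Once $X_j=2^{dL}$, it no longer changes. So assume $1<X_j(t)<2^{dL}$. Then $S$ meets $V$, and
\eqref{eq:claim} applies to system $V\setminus S$. Also, $S$ is open. A link into $w$ makes $X_w\ge2$,
so
\[ P(A)\ge1-|S|/N_0\ge1-16\Gamma L/N_0\ge1/2. \]
Conditioning on $A$ therefore at most doubles the mean of a nonnegative variable. For $w\notin S$, this
gives
\[ \bE[X_w(t)-1\mid\mathcal G_t]\le\frac2{N_0},\qquad
\bE\big[N_{\kappa_w(t)}X_w(t)\one\{\kappa_w(t)\ge1\}\mid\mathcal G_t\big]
\le2\sum_{h\ge1}N_h^{-2}\le\frac1{N_0}. \]

The process $X_j$ changes only at merges, and a merge with the cluster of $w$ multiplies it by at most
$X_w$. There are two kinds of merges.
\begin{itemize}
\item Links from $v\in S$ have total rate at most $2\nu_v(t)$, and the rate toward each target is
$\mathcal G_t$-measurable. They contribute at most $4\nu_v(t)X_j(t)/N_0$ to the drift of $X_j$ given
$\mathcal G_t$.
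\item A customer $e$ creates a link from $w\notin S$ to $v\in S$ with probability at most
$\alpha_{ew}N_{\kappa_w}\one\{\kappa_w\ge1\}\,y_{ev}a_{ev}$. Since $\sum_w\alpha_{ew}\le1$, links into
$v$ contribute at most $\nu_v(t)X_j(t)/N_0$.
\end{itemize}
We may therefore take
\[ D(t)=\frac5{N_0}\int_0^t\one\{X_j(t')<2^{dL}\}\sum_{v\in C_j(t')}\nu_v(t')\,dt'. \]
The clusters that contribute are nested and open. By \eqref{eq:nu},
$D(T)\le80\Gamma^2L/N_0\le\ln2$. Optional stopping gives \eqref{eq:growth}.
\end{proof}

\begin{lemma}\label{lem:block}
Under the hypothesis of Lemma~\ref{lem:growth}, let $\sigma$ be a $(\mathcal G_t)$-stopping time at
which, if $\sigma\le T$, the cluster of $j$ starts a block $b$ of class $h$. Then
\[ \bE[X_j(T)\one\{\sigma\le T,\ b\text{ fills}\}]\le22K\,N_h^{-14}\,\bE[X_j(T)]. \]
\end{lemma}
\begin{proof}
Let $\eta=2/N_h$ and $\exp(3\theta)=N_h/8$. Fix $q\in\{0,\dots,10K\}$. For a point $e=(i,t)$, set
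$f_q(e)=2^{-q}f(e)$ if, just before $t$, the block $b$ is running, $B_b\le2^q$, and $e$ would be
confined to its window. Here $f(e)$ is the amount that $e$ would pay. Set $f_q(e)=0$ otherwise. The
function $f_q$ is predictable, and the customers who pay $b$ arrive with intensity at most $\lambda$.
Hence
\[ Y_q(t)=\exp\Big(\theta\sum_{e\text{ paid $b$ by time }t}f_q(e)
-\int_{[n]\times[0,t]}(\exp(\theta f_q)-1)\,d\lambda\Big) \]
is a supermartingale with $Y_q(\sigma)=1$.

We bound the integral on each sample path. For a resource $w$, let $\beta^*_w$ be $2^{-q}$ times its
largest contribution to $B_b$ while $B_b\le2^q$. Contributions are nondecreasing, so
$\sum_w\beta_w^*\le1$. Suppose $f_q(e)>0$. Then $f_q(e)\le\beta^*_ws_{ew}$ for every resource $w$ that
Step 3 would consider for $e$, and these resources have $y_e$-mass at least $1-2/N_h$. So the realized
function $f_q$ satisfies the hypothesis of Lemma~\ref{lem:key}. The conclusion of that lemma is a
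deterministic inequality, and it shows that the integral is at most $\ln(N_h/4)$.

Suppose that $b$ fills. Just before it does, $1\le B_b\le RL^6\le2^{10K}$ by Lemma~\ref{lem:load}. Choose
$q$ with $2^{q-1}<B_b\le2^q$ at that moment. All payments to $b$ are then counted by $f_q$, and
$2^{-q}F_b>48$. Therefore
\[ Y_q(T)\ge(N_h/8)^{16}\cdot4/N_h\ge N_h^{14}. \]

A cluster that runs a block has a hot resource, so $\sigma\ge\sigma_0$. The positive supermartingales $U$
and $Y_q$ have finite variation. They never jump together, since $U$ jumps only in linking steps and $Y_q$
only in pooling steps. Their product is therefore a supermartingale from time $\sigma$ on. Since
$U\le X_j\le2U$,
\[ \bE[X_j(T)\one\{\sigma\le T,\ b\text{ fills}\}]
\le2N_h^{-14}\sum_q\bE[U(T)Y_q(T)\one\{\sigma\le T\}]
\le2(10K+1)N_h^{-14}\,\bE[X_j(T)].\qedhere \]
\end{proof}

\begin{lemma}\label{lem:rare}
The bounds \eqref{eq:claim} hold in every system.
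\end{lemma}
\begin{proof}
They are trivial for $V=\emptyset$. Suppose that they hold for all proper subsets of $V$. In system $V$,
let $Z=\max_j\bE[X_j(T)]$, so that $1\le Z<\infty$. We first show, by downward induction on $g\ge1$, that
\begin{equation}\label{eq:boot}
\bE[X_j(T)\one\{\kappa_j(T)\ge g\}]\le\tfrac12ZN_g^{-3}\qquad\forall j.
\end{equation}
This is trivial for $g>K+1$. If it holds for all classes from $g$ upward, then for all $v$ and $t$,
\begin{equation}\label{eq:boost}
\bE\big[N_{\kappa_v(t)}X_v(t)\one\{\kappa_v(t)\ge g\}\big]\le\tfrac12Z\sum_{h\ge g}N_h^{-2}\le ZN_g^{-2}.
\end{equation}
Assume \eqref{eq:boot} for all classes above $g$. We split its left side according to how $j$ reaches
class $g$.
\begin{itemize}
\item Case 1: $j$ becomes hot. Then $g=1$, $\sigma_0=0$ and $X_j(0)=2^d$. By \eqref{eq:hot} and
\eqref{eq:growth}, this case contributes at most $2^{d+1}N_g^{-4}$.

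\item Case 2: $j$ gains the class through a link. The other endpoint $v$ has class at least $g+1$ and
lies in the same cluster, so $X_j=X_v$ at that time. By \eqref{eq:nu} and \eqref{eq:boost}, the expected
sum of $X_j$ over such links from $v$ to $j$ is at most
\[ \int y_{ej}a_{ej}\sum_v\alpha_{ev}\,ZN_{g+1}^{-2}\,\lambda(de)\le\Gamma ZN_g^{-4}. \]
For links from $j$ to $v$, the sender has class $g-1$. By \eqref{eq:boot}, the corresponding sum is at most
\[ \int\alpha_{ej}N_{g-1}\sum_vy_{ev}\,\tfrac12ZN_{g+1}^{-3}\,\lambda(de)\le\Gamma ZN_g^{-4}. \]
By \eqref{eq:growth}, this case contributes at most $4\Gamma ZN_g^{-4}$.

\item Case 3: a block fills. Its class $h$ lies in $\{g-2,g-1,g\}$, so $N_h\ge N_g^{1/4}$. Moreover, $j$
was in its window when it started. Between two consecutive starts of class-$h$ blocks with $j$ in the
window, either the class of $j$ or the rank of its cluster rises. So there are at most $K+2\le2K$ such
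starts, and each is a stopping time. By Lemma~\ref{lem:block}, this case contributes at most
$132K^2ZN_g^{-7/2}$.
\end{itemize}
Since $N_g^{1/2}\ge L^{10d}$, the three contributions sum to at most $\frac12ZN_g^{-3}$. This proves
\eqref{eq:boot}.

Next, $\sigma_0\le T$ only if $\tau_j<\infty$ or some $v$ sends a link to $j$. If $\tau_j=\infty$, then
just after the first such link, $X_j$ equals the value that $X_v$ had just before it. By \eqref{eq:growth},
\eqref{eq:hot}, \eqref{eq:nu} and \eqref{eq:boost} with $g=1$,
\[ \bE[X_j(T)-1]\le\bE[X_j(T)\one\{\sigma_0\le T\}]\le2\big(2^dN_1^{-4}+\Gamma ZN_1^{-2}\big)
\le\frac Z{2N_0}. \]
Maximizing over $j$ gives $Z\le2$. Both bounds in \eqref{eq:claim} follow.
\end{proof}

\subsection{The reward earned}
\begin{proof}[Proof of Theorem~\ref{thm:cs}]
Lemma~\ref{lem:load} gives the capacity bound. Call a resource $j$ \emph{bad} if at time $T$ any of the
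following holds:
\begin{itemize}
\item[(a)] its cluster is closed;
\item[(b)] its class is at least $K$;
\item[(c)] it has received at least $16\Gamma$ heavy first probes;
\item[(d)] its light load is at least 70.
\end{itemize}
By Lemma~\ref{lem:rare}, (a) has probability at most $N_0^{-1}/(2^{dL}-1)$, and (b) has probability at most
$N_K^{-3}$. By \eqref{eq:chernoff} and \eqref{eq:nu}, (c) has probability at most $\exp(-\Gamma)$.

For (d), let $W$ be the total size of the light probes at $j$ so far, and let $H$ be the number of heavy
probes at $j$ so far. Both count first and second probes. For $a\in[0,1]$,
\[ (1-a)\exp(a/2)+a\exp(-2)\le(1-a)(1+0.65a)+0.14a\le1. \]
So $\exp(\Gamma W/2-2H)$ is a supermartingale along the probes at $j$. Suppose that (a) fails. Then the links
to $j$ consist of at most $L$ merges, at most $d+K$ links that raise the class of $j$, and at most $LK$ links
that raise the class of their hot sender. That is at most $\Gamma$ links in all. If (c) also fails, then
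$H\le17\Gamma$, and (d) forces $\Gamma W/2-2H\ge\Gamma$. This has probability at most $\exp(-\Gamma)$. Adding
the four bounds,
\[ P(j\text{ is bad})\le2^{-dL}/4=\epsilon^2/4. \]

Now fix a customer $e=(i,t)$. By the Mecke formula, the state that $e$ finds has the law of the state just
before $t$, and it is independent of the coins of $e$. Classes and the conditions (a)--(d) are monotone in
time, so we can bound them by their values at $T$. Given a first probe $v\in[m]$, the customer is dropped only
if $v$ is bad or the second probe is at a bad resource. Lemma~\ref{lem:rare} gives
$\bE[N_{\kappa_v}^2\one\{\kappa_v\ge1\}]\le\sum_{h\ge1}N_h^{-1}\le1$. By the Cauchy--Schwarz inequality, the
probability of a drop is at most
\[ \frac{\epsilon^2}4+\sum_{w\in[m]}y_{ew}\,\bE\big[N_{\kappa_v}\one\{\kappa_v\ge1\}\one\{w\text{ is bad}\}\big]
\le\frac{\epsilon^2}4+\frac\epsilon2\le\epsilon. \]

Fix $x>0$, and let $p=y_e(\{j:r_{ej}<x\})$. We must show that $e$ earns at least $x$ with probability at least
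$(1-\epsilon)(1-p)$.
\begin{itemize}
\item Case 1: $p\ge1/2$. With probability $2(1-p)$, the first probe is at a resource with reward at least $x$.
The customer is assigned to it unless it is hot or bad, which has probability at most $1/2$. So the probability
in question is at least $1-p$.

\item Case 2: $p<1/2$. If $p'\ge p$, every option in the support of $y_e^{p'}$ has reward at least $x$. So a
customer who is not dropped earns at least $x$, unless its first probe has a class $h\ge1$ with $1/N_h<p$. By
Lemma~\ref{lem:rare}, the latter has probability at most $p^3$. Finally,
$1-\epsilon-p^3\ge(1-\epsilon)(1-p)$.
\end{itemize}
Integrating over $x$ and $e$, and using \eqref{eq:fluid}, gives $\bE[\ALGI]\ge(1-\epsilon)\bE[\OPTI]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is Proposition~\ref{prop:hard}. For $5\le k\le10^6$, Proposition~\ref{prop:basic} gives a loss of
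at most $2^{-2d}\le2^{-d\,2^{k/10^6}}$. For $k>10^6$, apply Theorem~\ref{thm:cs} with
$K=\lfloor k/10^5\rfloor$, which satisfies $K\ge10$ and $K-1\ge k/10^6$.
\end{proof}

The extra capacity can also be supplied as additional sessions of the original length. Place the customers
assigned to resource $j$ in one session of capacity $c_j$, and open a new session whenever a customer does not fit
in the current one. Any two consecutive sessions hold more than $c_j$ together, so $2\lceil k\rceil$ sessions can
replace one resource of capacity $kc_j$.

\end{document}
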